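# Certifying State-wise Constraints with a Noisy Sensor in the Loop: A Sharp Square-Root Limit for Finite Sensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** High-probability state-wise safety requires that the largest cost of an episode rarely exceed a threshold. Absolute State-wise Constrained Policy Optimization (ASCPO) pursues this guarantee without a model of the dynamics, but it reads every cost exactly. We determine how much can be guaranteed when costs are seen only through a known noisy sensor whose readings are part of the state and may influence later costs. The task is to accept policies with violation probability at most $\delta$ and reject those with violation probability at least $\varepsilon$. Episodes have length $H$, and their number must not depend on the state space.

For a sensor with finitely many cost levels and readings, one variance parameter $v$ decides the answer. If $0<v<\infty$, $\varepsilon\to0$ and $\ln(1/\varepsilon)=o(H)$, there is a sharp threshold at $\delta=\varepsilon/\sqrt{2vH\ln(1/\varepsilon)}$. Above it no finite number of episodes suffices. Below it $\Theta(H/\varepsilon^2)$ episodes are necessary and sufficient. For costs in $[0,1]$ with Gaussian noise, a positive cost threshold, a margin and fixed $\varepsilon$, the limit is $\delta=H^{-1+o(1)}$, so the union bound over time steps is nearly the best possible.

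**Keywords:** Safe Reinforcement Learning, State-wise Constraint, Noisy Costs, Identifiability, Lower Bounds

## 1 Introduction

Safe reinforcement learning treats constraints separately from rewards. A cumulative constraint bounds the expected total cost of an episode (Achiam et al., 2017). A state-wise constraint bounds the cost of every step, which is the appropriate requirement when a single collision is unacceptable. SCPO (Zhao et al., 2024a) expresses this through the maximum state-wise cost $D$. ASCPO (Zhao et al., 2024b) constrains $\mathbb E D+k\operatorname{Var}D$ in order to control the probability that $D$ exceeds a threshold $w$. It assumes no knowledge of the dynamics, and working with the maximum avoids a union bound over the $H$ steps.

These methods obtain exact costs from a simulator. A physical robot has a contact detector or a range sensor that sometimes errs. Its low-level controllers also react to that sensor, so a false alarm changes what happens next. For a cumulative constraint this does little harm, since unbiased estimates of the step costs add up to an unbiased estimate of the total. We ask whether a model-free guarantee on the maximum can be extended in the same way.

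In this paper, we show that it cannot, and we find the exact loss. Consider a system in which a small fraction of the episodes are faulty and contain many violations. Its *twin* computes from the past readings the posterior probability that the episode is faulty, and acts faulty for one step with that probability. The two systems produce readings with exactly the same law. The twin, however, spreads its violations over many more episodes. Our contributions are as follows.

- For every finite sensor with variance parameter $0<v<\infty$, the best ratio $\varepsilon/\delta$ that a model-free certificate can achieve is asymptotically $\sqrt{2vH\ln(1/\varepsilon)}$, when $\varepsilon\to0$ and $\ln(1/\varepsilon)=o(H)$. A simple certificate attains this ratio with the optimal order of episodes (Theorem 1). The impossibility extends to policy search (Corollary 1).
- For Gaussian readings of costs in $[0,1]$, with a positive threshold, a margin and fixed $\varepsilon$, the best ratio is $H^{1-(\kappa+o(1))/\ln\ln H}$ for an explicit constant $\kappa$ (Theorem 2).

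The impossibility results concern episode budgets that do not grow with the number of states, and they use the dependence of later costs on earlier readings. Section 5 shows what remains without that dependence.

## 2 Related Work

**Certification with exact costs or small state spaces.** With exact costs, each episode reveals whether it violated the constraint, so certification is a binomial test; see, for example, Haroon and Fleming (2026). Recent lower bounds for chance constraints (Lu and Yi, 2026) and step-wise constraints (Zuo et al., 2026) are tabular. They measure the cost of learning problems that enough data would solve.

**Population recovery.** The closest earlier results are those of Polyanskiy, Suresh and Wu (2017) and De, O'Donnell and Servedio (2017). A random string in $\{0,1\}^H$ is observed through independent bit flips. They show that estimating the probability of the all-zero string to constant accuracy takes $\exp(\Theta(H^{1/3}))$ samples. This is our problem for binary costs that never depend on earlier readings. There the violation probability is identifiable, and any $\delta<\varepsilon$ can be handled with enough episodes. We show that feedback destroys identifiability, and we determine by what factor.

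**Sources of the techniques.** That feedback can destroy identifiability is classical for linear systems (Gustavsson et al., 1977). Replacing a hidden variable by fresh draws from its posterior is a standard device, akin to the construction of Derman and Strauch (1966). Hiding order $\sqrt H$ symbols in $H$ noisy observations is the square-root law of covert communication (Bash et al., 2013; Wang et al., 2016). Our rate also resembles the maximal variation of a bounded martingale (Mertens and Zamir, 1977). Our certificate combines Wald's identity, the stopping rule of Page (1954) and the exponential bound of Freedman (1975). Section 6 uses moment matching and unbiased estimates of Chebyshev polynomials, as in Cai and Low (2011) and Carpentier et al. (2021). To our knowledge, the resulting limits on certification are new.

## 3 Problem Formulation

### 3.1 State-wise Constraints Observed through a Sensor

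A *sensor* consists of a set $\Theta\subset\mathbb R$ of cost levels, a set $\mathcal Y$ of readings, and a known distribution $P_\theta$ on $\mathcal Y$ for each level. We write $\mathbb E_\theta$ for expectation under $P_\theta$. Fix thresholds $w<w'$. A level is *safe* if $\theta\le w$ and *unsafe* if $\theta\ge w'$. The sensor is *finite* if $\Theta$ and $\mathcal Y$ are finite, every level is safe or unsafe, and both kinds occur.

A *sensed MDP* is a Markov decision process with states $s_t=(x_t,Y_t)$, whose second component is the latest reading. At step $t=1,\dots,H$,

$$x_t\sim P(\cdot\mid s_{t-1},a_{t-1}),\qquad \theta_t=C(s_{t-1},a_{t-1},x_t)\in\Theta,\qquad Y_t\sim P_{\theta_t}.$$

The learner sees states, actions and rewards. It knows neither $P$ nor $C$, and it does not see $\theta_t$. The maximum state-wise cost is $D=\max_{t\le H}\theta_t$.

Let $\mathcal F_{t-1}$ be generated by everything that happens before $Y_t$ is drawn. Under any policy, $\theta_t$ is $\mathcal F_{t-1}$-measurable and $Y_t$ has conditional law $P_{\theta_t}$. Hence, for events $E_t\in\mathcal F_{t-1}$ and any $\varphi$ with $\sup_\theta\mathbb E_\theta|\varphi|<\infty$,

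$$\mathbb E\sum_{t=1}^H\mathbf 1_{E_t}\,\varphi(Y_t)=\mathbb E\sum_{t=1}^H\mathbf 1_{E_t}\,\mathbb E_{\theta_t}\varphi.\tag{1}$$

### 3.2 Certification Problem

**Definition 1 (Certifier).** A $(\delta,\varepsilon)$-certifier receives a policy $\pi$ and runs $n$ episodes with adaptively chosen policies. In every sensed MDP it must

- accept with probability at least $2/3$ if $\Pr_\pi(D>w)\le\delta$, and
- reject with probability at least $2/3$ if $\Pr_\pi(D\ge w')\ge\varepsilon$.

Let $N(H,\delta,\varepsilon)$ be the least such $n$, or $\infty$ if there is none. Let $\delta^*(H,\varepsilon)=\sup\{\delta\in[0,1]:N(H,\delta,\varepsilon)<\infty\}$.

With exact costs, $N(H,\varepsilon/2,\varepsilon)=O(1/\varepsilon)$ for every horizon and every state space.

### 3.3 Variance of a Sensor

**Definition 2 (Score and Sensor Variance).** For a finite sensor, a *score* is a function $\varphi:\mathcal Y\to\mathbb R$ with $\mathbb E_\theta\varphi=0$ for all safe $\theta$ and $\mathbb E_\theta\varphi\ge1$ for all unsafe $\theta$. The *sensor variance* is

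$$v=\inf_{\varphi\text{ a score}}\ \max_{\theta\text{ safe}}\ \mathbb E_\theta\varphi^2,$$

with $v=\infty$ if there is no score.

For example, suppose that a binary cost is flipped with probability $q\in(0,1/2)$. The best score is $(y-q)/(1-2q)$, and $v=q(1-q)/(1-2q)^2$. The two extreme values of $v$ are easy to describe.

**Proposition 1 (Degenerate Sensors).** *Consider a finite sensor. If $v=0$, there is $c>0$ such that $N(H,c\varepsilon,\varepsilon)=O(1/\varepsilon)$ uniformly in $H$. If $v=\infty$, then $N(H,0,\varepsilon)=\infty$ for every $\varepsilon<1$ and all large $H$.*

All propositions are proved in Appendix A.

## 4 Limits of High-Probability State-wise Certification

### 4.1 Twin Processes and a Surrogate for the Violation Probability

**From processes to MDPs.** A *cost process* draws a random seed $J$ and then generates $\theta_t=c_t(J,Y_1,\dots,Y_{t-1})$ and $Y_t\sim P_{\theta_t}$ for $t\le H$. A seed can be attached to a state that the learner is unlikely to visit twice. It therefore suffices to compare cost processes.

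**Proposition 2 (Embedding).** *Take two cost processes whose readings $(Y_1,\dots,Y_H)$ have laws $\mathsf Q$ and $\mathsf Q'$. Suppose that $\Pr(D>w)$ is zero or less than $\delta$ in the first, and that $\Pr(D\ge w')>\varepsilon$ in the second. Then every $(\delta,\varepsilon)$-certifier with $n$ episodes satisfies*

$$\mathrm{TV}(\mathsf Q^{\otimes n},\mathsf Q'^{\otimes n})\ge1/3.$$

*This holds already for certifying "go" in MDPs whose only decision is the first action: "go" has reward $1$, and "stop" is safe and has reward $0$. For a finite sensor these MDPs are finite.*

**Twin processes.** Let $\nu_0,\nu_1$ be distributions on $\Theta$. Assume that $\nu_0$ is supported on safe levels and that $\nu_1$ gives mass $\rho>0$ to unsafe levels. Let $f_i=\int P_\theta\,d\nu_i(\theta)$ and assume $f_1\ll f_0$. Put

$$Q_i=f_i^{\otimes H},\qquad L_t=\prod_{j\le t}\frac{df_1}{df_0}(Y_j).$$

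**Proposition 3 (Twin).** *(a) For all $\delta_0\in(0,1)$ and $R\ge1$, there are two cost processes with the same law of readings such that $\Pr(D>w)\le\delta_0$ in the first, while in the second*

$$\Pr(D\ge w')\ \ge\ \frac{\delta_0\rho H}{1+\delta_0\rho HR}\;Q_1\Big(\max_{t\le H}L_t\le R\Big).\tag{2}$$

*(b) For each $\varepsilon\in(0,1)$ there are $c_\varepsilon,C_\varepsilon>0$, depending only on $\varepsilon$, such that $H\chi^2(f_1\|f_0)\le c_\varepsilon$ implies $\delta^*(H,\varepsilon)\le C_\varepsilon/(\rho H)$.*

**Hiding violations.** Bound (2) is strongest when violations change the readings as little as possible. The best way to hide them is dual to the best score.

**Proposition 4 (Least Visible Violations).** *Consider a finite sensor with $0<v<\infty$, and let $0<v'<v$. There are $\rho_0>0$, a function $z:\mathcal Y\to\mathbb R$, and distributions $\nu^\rho$ on $\Theta$ for $0\le\rho\le\rho_0$, such that $\nu^\rho$ gives mass $\rho$ to unsafe levels and its reading law $f^\rho$ satisfies*

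$$f^\rho=f^0\,(1+\rho z),\qquad \mathbb E_{f^0}z=0,\qquad \mathbb E_{f^0}z^2\le1/v'.$$

**Upper bound of the violation probability.** The expected sum of scores bounds the expected number of violations. This is the union bound, and it is loose when one episode contains many violations. Such an episode can be recognized, so we stop counting once it is.

Fix a score $\varphi$ and a number $\ell>0$. Put

$$B=\max_y|\varphi(y)|,\qquad \bar v=\max_{\theta\text{ safe}}\mathbb E_\theta\varphi^2,\qquad h=\sqrt{2\bar vH\ell}+\tfrac23B\ell,\qquad \Gamma=h+B+1.$$

Let $S_t=\sum_{j\le t}\varphi(Y_j)$ and $Z_t=S_t-\min_{0\le j\le t}S_j$. Let $\tau$ be the first $t$ with $Z_t\ge h$, or $\infty$ if there is none. The surrogate is

$$U=\mathbf 1\{\tau\le H\}+S_{\tau\wedge H}.\tag{3}$$

**Proposition 5 (Surrogate).** *Consider a finite sensor with $0<v<\infty$. In every sensed MDP and under every policy, with $p=\Pr(D>w)$,*

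$$p\le\mathbb EU\le2e^{-\ell}+\Gamma p,\qquad \mathbb EU^2\le3B^2H+6\Gamma\,\mathbb EU.$$

### 4.2 The Sharp Threshold

**Theorem 1 (Square-Root Limit).** *Consider a finite sensor with $0<v<\infty$, and put $K=\sqrt{2vH\ln(1/\varepsilon)}$. For every $\eta\in(0,1)$ there are $c,\varepsilon_0>0$ such that the following hold whenever $e^{-cH}\le\varepsilon\le\varepsilon_0$.*

*(i) If $\delta\ge(1+\eta)\,\varepsilon/K$, then $N(H,\delta,\varepsilon)=\infty$.*

*(ii) If $\delta\le(1-\eta)\,\varepsilon/K$, then $N(H,\delta,\varepsilon)=\Theta(H/\varepsilon^2)$.*

*The constants depend only on the sensor and $\eta$. Moreover, for each fixed $\varepsilon\in(0,1)$, we have $\delta^*(H,\varepsilon)=\Theta(H^{-1/2})$ as $H\to\infty$.*

**Proof.** Write $\lambda=\ln(1/\varepsilon)$. By the choice of $\varepsilon_0$ and $c$, we may take $\lambda$ as large and $\lambda/H$ as small as needed.

*Part (i).* Choose $\gamma\in(0,1)$ so small that

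$$(1+\eta/2)(1-\gamma)>(1+\gamma)^2(1+2\gamma).\tag{4}$$

Apply Proposition 4 with $v'=v/(1+\gamma)$. We use Proposition 3(a) with $\nu_0=\nu^0$, $\nu_1=\nu^\rho$ and

$$\rho=\frac{K}{(1+\gamma)^2H},\qquad \delta_0=\frac{(1+\eta/2)\varepsilon}{K},\qquad R=\frac\gamma\varepsilon.$$

Since $\rho\le\sqrt{2v\lambda/H}$, we may assume $\rho\le\rho_0$ and $|\rho z|\le\gamma/(1+\gamma)$, as well as $\delta_0<1\le R$.

For $|u|\le\gamma/(1+\gamma)$, Taylor's theorem gives

$$(1+u)^{1+\gamma}\le1+(1+\gamma)u+\tfrac12\gamma(1+\gamma)^2u^2.$$

Also $H\rho^2/(2v')=\lambda/(1+\gamma)^3$. Therefore

$$\mathbb E_{Q_1}L_H^\gamma=\big(\mathbb E_{f^0}(1+\rho z)^{1+\gamma}\big)^H\le e^{\gamma\lambda/(1+\gamma)}.$$

By Jensen's inequality $\mathbb E_{f^0}(1+\rho z)^{1+\gamma}\ge1$, so $L_t^\gamma$ is a submartingale under $Q_1$. Doob's inequality gives, for small $\varepsilon$,

$$Q_1\Big(\max_tL_t>R\Big)\le\gamma^{-\gamma}\,\varepsilon^{\gamma^2/(1+\gamma)}\le\gamma.$$

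Now $\delta_0\rho H=(1+\eta/2)\varepsilon/(1+\gamma)^2$ and $\delta_0\rho HR\le2\gamma$. By (2) and (4), the second process has violation probability greater than $\varepsilon$. The first has violation probability at most $\delta_0<\delta$. Their readings have the same law, so Proposition 2 rules out every $n$.

*Part (ii), upper bound.* Choose a score with $\bar v\le(1+\eta/8)v$, and let $\ell=\lambda+\ln(8/\eta)$. Then

$$\frac\Gamma K=\sqrt{\frac{\bar v\,\ell}{v\,\lambda}}+O\big(\sqrt{\lambda/H}\big)\le1+\frac\eta4.$$

By Proposition 5, $p\ge\varepsilon$ implies $\mathbb EU\ge\varepsilon$, while $p\le\delta$ implies

$$\mathbb EU\le\eta\varepsilon/4+(1+\eta/4)(1-\eta)\varepsilon\le(1-\eta/2)\varepsilon.$$

Accept when the average of $U$ over $n$ episodes of $\pi$ is at most $(1-\eta/4)\varepsilon$. In either case, an error requires a deviation from the mean of at least $(\eta/4)\max\{\varepsilon,\mathbb EU\}$. By Chebyshev's inequality, its probability is at most

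$$\frac{48\,(B^2H+2\Gamma\varepsilon)}{n\,\eta^2\varepsilon^2}.\tag{5}$$

Since $\Gamma=O(H)$, it suffices to take $n=O(H/\varepsilon^2)$.

*Part (ii), lower bound.* Apply Proposition 4 with $v'=v/2$. Compare independent costs drawn from $\nu^0$ with independent costs drawn from $\nu^\rho$, where $\rho=2\varepsilon/H$. The violation probabilities are $0$ and at least $1-e^{-2\varepsilon}>\varepsilon$. The KL divergence between the readings of $n$ episodes is at most $nH\rho^2/v'$. Proposition 2 and Pinsker's inequality give $n\ge v'H/(18\varepsilon^2)$.

*Fixed $\varepsilon$.* Propositions 3(b) and 4 with $\rho=\sqrt{c_\varepsilon v'/H}$ give $\delta^*=O(H^{-1/2})$. Conversely, take any score and $\ell=\ln(8/\varepsilon)$, so that $\Gamma=O(\sqrt H)$. Then $p\le\varepsilon/(4\Gamma)$ implies $\mathbb EU\le\varepsilon/2$, and the test above applies with $\eta=1$. ∎

The same obstruction applies to algorithms that choose their own policy.

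**Corollary 1 (Policy Search).** *Under the conditions of Theorem 1(i), no algorithm with a fixed finite episode budget has the following guarantee. In every sensed MDP that has a policy with violation probability at most $\delta$, with probability at least $2/3$, it returns a policy with violation probability below $\varepsilon/2$ and at least half the return of the best such policy.*

**Proof.** In the MDPs of Proposition 2, accept "go" exactly when the returned policy chooses it with probability at least $1/2$. This would be a $(\delta,\varepsilon)$-certifier for those MDPs, which the proof of Theorem 1(i) excludes. ∎

**Remark 1.** Take binary costs with flip probability $q\in(0,1/2)$, and fix $w\in(0,1)$ and $k\ge0$. A policy with violation probability at most $w/(1+k)$ satisfies the ASCPO constraint $\mathbb ED+k\operatorname{Var}D\le w$. By the last claim of Theorem 1, for large $H$ no certifier distinguishes such policies from policies that violate in 99% of their episodes. This does not contradict Zhao et al. (2024b), whose analysis uses exact costs. It shows that the exact costs cannot be replaced by unbiased readings.

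## 5 Practical Implementation

The optimal certificate needs no critic and stores two numbers during an episode. It does require the distributions $P_\theta$ to be known.

> **Algorithm 1: Stopped-Score Certificate**
>
> **Input:** a policy $\pi$, parameters $\varepsilon,\eta$, and a score $\varphi$ with $\bar v\le(1+\eta/8)v$.
>
> 1. Set $\ell=\ln(8/(\eta\varepsilon))$, compute $B,h,\Gamma$, and set $n=\lceil144(B^2H+2\Gamma\varepsilon)/(\eta\varepsilon)^2\rceil$.
> 2. In each of $n$ episodes of $\pi$, start from $S=Z=0$. After a reading $y$, set $S\leftarrow S+\varphi(y)$ and $Z\leftarrow\max\{0,Z+\varphi(y)\}$.
> 3. When $Z$ first reaches $h$, record $S+1$ and ignore the rest of the episode. If it never does, record the final $S$.
> 4. Accept if the average record is at most $(1-\eta/4)\varepsilon$.

In the range of Theorem 1(ii), the error probability is at most $1/3$ by (5). A majority vote over $O(\ln(1/\alpha))$ repetitions reduces it to $\alpha$.

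**Breaking the loop.** The twin needs later costs to depend on earlier readings. A safety filter that reacts to the sensor and cannot be switched off creates such a dependence. If nothing reacts to the sensor, population recovery shows that a finite budget can suffice. The square-root factor nevertheless remains, up to logarithms, for polynomial budgets.

**Proposition 6 (Open Loop).** *Consider a finite sensor with $0<v<\infty$. There is $c>0$ with the following property. Let $0<\delta<\varepsilon\le1/2$ and $d=\lfloor c\,(H\delta^2/\varepsilon^2)^{1/3}\rfloor\ge1$. Then every $(\delta,\varepsilon)$-certifier needs at least $2^d/3$ episodes, even if the policy, the dynamics and the costs all ignore the readings.*

For constant $\delta$ and $\varepsilon$ this is the known exponent of population recovery. In general it shows that $n\ge2$ episodes force $\varepsilon/\delta=\Omega(\sqrt H/\ln^{3/2}n)$.

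## 6 Real-Valued Costs with a Gaussian Sensor

Costs based on distances take a continuum of values. A violation can then be masked by small changes to the safe costs of other steps. As a result, the loss grows from about $\sqrt H$ to almost $H$.

**Theorem 2 (Near-Optimality of the Union Bound).** *Let $\Theta=[0,1]$ and $P_\theta=\mathcal N(\theta,\sigma^2)$. Fix $\sigma>0$, $0<w<w'\le1$ and $\varepsilon\in(0,1)$, and put $\kappa=\operatorname{arcosh}(2w'/w-1)$. As $H\to\infty$,*

$$\delta^*(H,\varepsilon)=H^{-1+(\kappa+o(1))/\ln\ln H}.$$

**Proof.** Fix $\eta\in(0,1)$. Let $T(\theta)=T_r(2\theta/w-1)$, where $T_r$ is the Chebyshev polynomial of degree $r$. Below, $C$ denotes constants that do not depend on $r$ or $H$.

*Upper bound on $\delta^*$.* Let $r=\lceil(1+\eta)\ln H/\ln\ln H\rceil$, and let $u_0,\dots,u_r$ be the points of $[0,w]$ where $|T|=1$. Lagrange interpolation gives weights $g_j$ with $q(w')=\sum_jg_jq(u_j)$ for every polynomial $q$ of degree at most $r$. The weight $g_j$ has the sign of $T(u_j)$, so

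$$\sum_j|g_j|=T(w')\le e^{\kappa r}.$$

Let $\nu_0$ put mass proportional to $g_j^+$ at $u_j$. Let $\nu_1$ put mass proportional to $g_j^-$ at $u_j$ and to $1$ at $w'$. Both normalizing constants equal $\sum_jg_j^+$. Hence the first $r$ moments of $\nu_0$ and $\nu_1$ agree, and $\rho\ge e^{-\kappa r}$.

Let $m$ be the mean of $\nu_0$, and let $\phi$ be the density of $\mathcal N(m,\sigma^2)$. Jensen's inequality gives $f_0\ge e^{-1/(2\sigma^2)}\phi$. Expanding $(f_1-f_0)/\phi$ in Hermite polynomials yields

$$\chi^2(f_1\|f_0)\le e^{1/(2\sigma^2)}\sum_{j>r}\frac{\big(\int(\theta-m)^j\,d(\nu_1-\nu_0)\big)^2}{\sigma^{2j}\,j!}\le\frac{C^r}{r!}=H^{-1-\eta+o(1)}.$$

Proposition 3(b) now gives $\delta^*\le C_\varepsilon e^{\kappa r}/H$ for large $H$.

*Lower bound on $\delta^*$.* Let $r=\lfloor(1-\eta)\ln H/\ln\ln H\rfloor$. Fix $w''\in(w,w')$ and put $\kappa''=\operatorname{arcosh}(2w''/w-1)$. For a real polynomial $q$, define $\hat q(y)=\mathbb E\,q(y+i\sigma G)$ with $G$ standard normal. The Hermite expansion gives

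$$\mathbb E_\theta\hat q=q(\theta),\qquad \mathbb E_\theta\hat q^2=\sum_j\sigma^{2j}q^{(j)}(\theta)^2/j!.$$

We use two polynomials. The first is $q_1=1+T$. It is nonnegative on $[0,1]$, at most $2$ on $[0,w]$, and at least $e^{\kappa''r}/2$ on $[w'',1]$. Cauchy's estimate gives $|q_1^{(j)}|\le C^rj!$ on $[0,1]$, so

$$V:=\sup_\theta\mathbb E_\theta\hat q_1^2\le C^rr!=H^{1-\eta+o(1)}.$$

The second, supplied by the Weierstrass theorem, satisfies on $[0,1]$

$$\mathbf 1\{\theta\ge w'\}\le q_2(\theta)\le\mathbf 1\{\theta\ge w''\}+\varepsilon/(4H).$$

Let $S_t=\sum_{j\le t}\hat q_1(Y_j)$, let $\tau$ be the first $t$ with $|S_t|\ge3H$, and put

$$U=\mathbf 1\{\tau\le H\}+\sum_{t\le\tau\wedge H}\hat q_2(Y_t).$$

By (1), $\mathbb EU\ge\Pr(D\ge w')$.

For the reverse bound, let $p=\Pr(D>w)$, and let $\zeta$ be the first $t$ with $\theta_t>w$. If $D\le w$ and $\tau\le H$, the martingale $S_t-\sum_{j\le t}q_1(\theta_j)$ reaches absolute value $H$. Kolmogorov's inequality therefore gives $\Pr(\tau\le H)\le p+V/H$. Next, apply (1) with $E_t=\{\zeta\le t\le\tau\}$:

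$$\begin{aligned}\tfrac12e^{\kappa''r}\,\mathbb E\,\#\{t\le\tau\wedge H:\theta_t\ge w''\}&\le\mathbb E\big[(S_{\tau\wedge H}-S_{\zeta-1})\mathbf 1\{\zeta\le\tau\wedge H\}\big]\\&\le6Hp+\mathbb E\Big[\mathbf 1\{\zeta\le H\}\max_{\zeta\le t\le H}|\hat q_1(Y_t)|\Big].\end{aligned}$$

By Cauchy–Schwarz and (1), the last expectation is at most $\sqrt{p\cdot pHV}\le Hp$ for large $H$. Altogether,

$$\mathbb EU\le V/H+\varepsilon/4+\big(1+14He^{-\kappa''r}\big)p.$$

For large $H$ this is at most $\varepsilon/2$ whenever $p\le\varepsilon e^{\kappa''r}/(100H)$. The variance of $U$ has a finite bound that does not depend on the MDP or the policy. Averaging finitely many episodes therefore gives a certifier, and $\delta^*\ge\varepsilon e^{\kappa''r}/(100H)$.

Letting $\eta\to0$ and $w''\to w'$ completes the proof. ∎

The certifier in this proof uses finitely many episodes. We do not claim that their number is polynomial in $H$.

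## 7 Conclusion

With exact costs, high-probability state-wise safety can be certified without a model and without any loss in the horizon. With a nondegenerate finite sensor in the loop, a factor of order $\sqrt H$ is lost for every episode budget independent of the state space. For small $\varepsilon$ with $\ln(1/\varepsilon)=o(H)$, the factor is asymptotically $\sqrt{2vH\ln(1/\varepsilon)}$, and a stopped sum of scores attains it. In the Gaussian setting of Theorem 2 the factor is $H^{1-o(1)}$. Doing better requires further information, such as repeated readings of the same transition or structure in the cost function.

## Appendix A. Additional Proofs

### A.1 Proof of Proposition 1

Suppose $v=0$. The convex quadratic $\sum_{\theta\text{ safe}}\mathbb E_\theta\varphi^2$ has infimum $0$ on the polyhedron of scores. A convex quadratic that is bounded below on a nonempty polyhedron attains its infimum. So some score vanishes on the set $\mathcal Y_0$ of readings that safe levels can produce. Hence there is $\alpha>0$ with $P_\theta(\mathcal Y\setminus\mathcal Y_0)\ge\alpha$ for every unsafe $\theta$.

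Let $p$ be the violation probability. Considering the first unsafe step shows that an episode contains a reading outside $\mathcal Y_0$ with probability between $\alpha p$ and $p$. A binomial test with $O(1/\varepsilon)$ episodes therefore separates $p\le\alpha\varepsilon/2$ from $p\ge\varepsilon$.

Suppose $v=\infty$. By Farkas' lemma there are numbers $\mu_\theta$ with $\sum_\theta\mu_\theta P_\theta=0$ that are nonnegative on unsafe levels and sum to $1$ there. Summing over readings gives $\sum_\theta\mu_\theta=0$. Let $\nu$ be uniform on safe levels. For a small fixed $\rho>0$, the measure $\nu+\rho\mu$ is a distribution with the same reading law as $\nu$. Independent costs from these two distributions have violation probabilities $1-(1-\rho)^H$ and $0$. Proposition 2 applies once the former exceeds $\varepsilon$. ∎

### A.2 Proof of Proposition 2

Given a cost process and an integer $M$, draw independent seeds $J_1,\dots,J_M$ and define an MDP with a fixed initial state. The action "stop" leads to an absorbing value of $x$ with a fixed safe cost. The action "go" selects a uniform label $i\in\{1,\dots,M\}$. After that, regardless of actions,

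$$x_t=(i,t,Y_1,\dots,Y_{t-1}),\qquad\theta_t=c_t(J_i,Y_1,\dots,Y_{t-1}).$$

This is a sensed MDP, and the seeds enter only through its cost function. If the functions $c_t$ ignore the readings, take $x_t=(i,t)$ instead.

The violation probability of "go" is an average of $M$ independent copies of a bounded function of the seed. By the law of large numbers, with probability $1-o(1)$ as $M\to\infty$, the first process yields an instance that must be accepted and the second yields one that must be rejected. Averaged over seeds, the two acceptance probabilities of a certifier thus differ by at least $1/3-o(1)$.

Generate $n$ "go" episodes in advance and reveal them on request. The "stop" episodes have the same law in both cases. The labels also have the same law, and they are distinct except with probability at most $n^2/M$. Given distinct labels, the readings have law $\mathsf Q^{\otimes n}$ or $\mathsf Q'^{\otimes n}$. Everything else the certifier sees in these episodes is a function of the labels, the readings and its own choices. Hence

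$$1/3-o(1)\le\mathrm{TV}(\mathsf Q^{\otimes n},\mathsf Q'^{\otimes n})+n^2/M.$$

Let $M\to\infty$. ∎

### A.3 Proof of Proposition 3

(a) In the first process, the episode is *faulty* with probability $\delta_0$. Its costs are independent with law $\nu_1$ if it is faulty, and with law $\nu_0$ otherwise. Thus $\Pr(D>w)\le\delta_0$. The posterior probability of being faulty after $t$ readings is

$$\beta_t=\frac{\delta_0L_t}{1-\delta_0+\delta_0L_t},\qquad L_0=1.$$

The second process computes $\beta_{t-1}$ from its own readings by this formula. It then draws $\theta_t$ from $(1-\beta_{t-1})\nu_0+\beta_{t-1}\nu_1$ with fresh randomness. Its seed consists of $H$ independent uniform variables, one for each step.

In both processes, the law of $Y_t$ given $Y_1,\dots,Y_{t-1}$ is $(1-\beta_{t-1})f_0+\beta_{t-1}f_1$. So the readings have the same law.

In the second process, put

$$E_t=\Big\{\max_{j<t}L_j\le R\Big\},\qquad X_t=\mathbf 1_{E_t}\mathbf 1\{\theta_t\ge w'\},\qquad X=\sum_{t\le H}X_t.$$

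Given all earlier costs and readings, $X_t$ has mean $\rho\beta_{t-1}\mathbf 1_{E_t}$. This is a function of the readings alone, so its expectation can be computed in the first process:

$$\mathbb EX_t=\rho\,\Pr(\text{faulty},E_t)=\rho\,\delta_0\,Q_1(E_t)\ge\rho\,\delta_0\,Q_1\Big(\max_{j\le H}L_j\le R\Big).$$

On $E_t$ we have $\beta_{t-1}\le\delta_0R/(1-\delta_0+\delta_0R)\le\delta_0R$. Thus each $X_t$ has conditional mean at most $\rho\delta_0R$. Conditioning on the history up to the first $t$ with $X_t=1$ gives

$$\mathbb EX\le\Pr(X\ge1)\,(1+\delta_0\rho HR).$$

Since $X\ge1$ implies $D\ge w'$, the last two displays prove (2).

(b) Choose $\gamma\in(0,1)$ with $(1-\gamma)/(1+2\gamma)>\varepsilon$. Take $R=1+\gamma$ and $\delta_0=1/(\gamma\rho H)$. We show $\delta^*\le\delta_0$, which is trivial if $\delta_0\ge1$. Otherwise, put

$$\xi=\mathbb E_{Q_0}(L_H-1)^2=\big(1+\chi^2(f_1\|f_0)\big)^H-1\le e^{c_\varepsilon}-1.$$

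Under $Q_0$, $L_t$ is a martingale, so $Q_0(\max_tL_t>R)\le\xi/\gamma^2$. The probabilities of any event under $Q_0$ and $Q_1$ differ by at most $\sqrt\xi$. For small $c_\varepsilon$ we obtain $Q_1(\max_tL_t\le R)\ge1-\gamma$.

The right side of (2) is then at least $(1-\gamma)/(1+2\gamma)>\varepsilon$. By Proposition 2, $N(H,\delta,\varepsilon)=\infty$ for every $\delta>\delta_0$. ∎

### A.4 Proof of Proposition 4

Let $\nu$ range over distributions on safe levels. The function $\sum_\theta\nu_\theta\mathbb E_\theta\varphi^2$ is linear in $\nu$ and convex in $\varphi$, and the set of such $\nu$ is compact and convex. By the minimax theorem, there is $\nu$ for which this function is at least $v$ on all scores. Mix it with a small multiple of the uniform distribution. This gives a distribution $\nu^0$, positive on every safe level, whose reading law $f^0$ satisfies

$$v_1:=\min_{\varphi\text{ a score}}\sum_yf^0(y)\varphi(y)^2\ge v'.$$

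As in A.1, the minimum is attained, say at $\varphi$. The constraints are linear, so the Karush–Kuhn–Tucker conditions give multipliers $\mu_\theta$ with

$$f^0(y)\varphi(y)=\sum_\theta\mu_\theta P_\theta(y)\quad\text{for all }y,\tag{6}$$

where $\mu_\theta\ge0$ and $\mu_\theta(\mathbb E_\theta\varphi-1)=0$ for unsafe $\theta$.

Summing (6) over $y$ gives $\sum_\theta\mu_\theta=0$. Multiplying (6) by $\varphi(y)$ and summing gives $\sum_{\theta\text{ unsafe}}\mu_\theta=v_1$.

Put $\nu^\rho=\nu^0+\rho\mu/v_1$ and $z=\varphi/v_1$. For small $\rho\ge0$, $\nu^\rho$ is a distribution with unsafe mass $\rho$. By (6), its reading law is $f^0(1+\rho z)$. Finally, $\mathbb E_{f^0}z=0$ and $\mathbb E_{f^0}z^2=1/v_1\le1/v'$. ∎

### A.5 Proof of Proposition 5

Put $g_t=\mathbf 1\{t\le\tau\}\,\mathbb E_{\theta_t}\varphi\ge0$ and $G=\sum_{t\le H}g_t$. By (1),

$$\mathbb EU=\Pr(\tau\le H)+\mathbb EG.$$

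If a violation occurs and $\tau>H$, then $G\ge1$. Hence $\mathbb EU\ge p$.

*Bound on $\mathbb EG$.* We have $Z_t=\max\{0,Z_{t-1}+\varphi(Y_t)\}$, so

$$S_{\tau\wedge H}-S_j\le Z_{\tau\wedge H}\le h+B\qquad(0\le j\le\tau\wedge H).\tag{7}$$

Let $\zeta$ be the first unsafe step. Then $g_t=0$ for $t<\zeta$, and $\{\zeta\le t\le\tau\}\in\mathcal F_{t-1}$. By (1) and (7),

$$\mathbb EG=\mathbb E\big[(S_{\tau\wedge H}-S_{\zeta-1})\mathbf 1\{\zeta\le\tau\wedge H\}\big]\le(h+B)p.$$

*False alarms.* Put $\xi_t=\varphi(Y_t)\mathbf 1\{\theta_t\text{ safe}\}$, $Z'_0=0$ and $Z'_t=\max\{0,Z'_{t-1}+\xi_t\}$. In an episode without violations, $Z'=Z$. The $\xi_t$ are martingale differences bounded by $B$, with conditional variances at most $\bar v$. For $0<\gamma<3/B$, Bernstein's bound gives

$$\mathbb E[e^{\pm\gamma\xi_t}\mid\mathcal F_{t-1}]\le e^\psi,\qquad\psi=\frac{\bar v\gamma^2}{2(1-\gamma B/3)}.$$

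Since $\cosh(\max\{0,u\})\le\cosh u$, the process $e^{-\psi t}\cosh(\gamma Z'_t)$ is a nonnegative supermartingale starting at $1$. Take $\gamma=h/(\bar vH+Bh/3)$, for which $\psi H=\gamma h/2$. The maximal inequality and the definition of $h$ give

$$\Pr\Big(\max_{t\le H}Z'_t\ge h\Big)\le2e^{\psi H-\gamma h}=2\exp\Big(-\frac{h^2}{2(\bar vH+Bh/3)}\Big)\le2e^{-\ell}.$$

Thus $\Pr(\tau\le H)\le p+2e^{-\ell}$, and $\mathbb EU\le2e^{-\ell}+\Gamma p$.

*Second moment.* The conditional form of (1), together with (7), gives $\mathbb E[\sum_{j\ge t}g_j\mid\mathcal F_{t-1}]\le h+B$. Each $g_t$ is nonnegative and $\mathcal F_{t-1}$-measurable, so

$$\mathbb EG^2\le2\,\mathbb E\sum_tg_t\sum_{j\ge t}g_j\le2(h+B)\,\mathbb EG.$$

The difference $S_{\tau\wedge H}-G$ is a stopped martingale with second moment at most $B^2H$. Therefore

$$\mathbb EU^2\le3\big(\Pr(\tau\le H)+B^2H+\mathbb EG^2\big)\le3B^2H+6\Gamma\,\mathbb EU.\qquad∎$$

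### A.6 Proof of Proposition 6

We interpolate at the squares, as in the dual polynomial for OR of Špalek (2008). Put $\xi=\delta/8$. Let $g_0,\dots,g_d$ be the Lagrange weights with $q(\xi)=\sum_jg_jq(j^2)$ for all polynomials $q$ of degree at most $d$. Then $g_0>0$, and for $j\ge1$,

$$|g_j|\le\frac{\xi}{j^2}\prod_{1\le i\le d,\ i\ne j}\frac{i^2}{|j^2-i^2|}=\frac{2\xi}{j^2}\cdot\frac{(d!)^2}{(d-j)!\,(d+j)!}\le\frac{2\xi}{j^2}.$$

Hence $\sum_{j\ge1}|g_j|<\delta$.

Let $\mu_0$ put mass proportional to $g_j^+$ at $j^2$. Let $\mu_1$ put mass proportional to $g_j^-$ at $j^2$ and to $1$ at $\xi$. The normalizing constants are equal and at least $1$. So the first $d$ moments agree, $\mu_0(\{0\})>1-\delta$, and $\mu_1$ is supported on $[\xi,d^2]$.

Apply Proposition 4 with $v'=v/2$. Process $i\in\{0,1\}$ draws $u\sim\mu_i$, sets $\rho=2\varepsilon u/(\xi H)$, and draws independent costs from $\nu^\rho$. Here $\rho\le\bar\rho:=16\varepsilon d^2/(\delta H)$. The choice of $d$ gives $\bar\rho^2\le256c^3d/H$, so $\bar\rho\le\rho_0$ for small $c$. The violation probability is less than $\delta$ in process $0$, and at least $1-e^{-2\varepsilon}>\varepsilon$ in process $1$.

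Relative to $(f^0)^{\otimes H}$, the readings of process $i$ have density $\mathbb E_{\mu_i}\prod_t(1+\rho z(Y_t))$. Products of $z(Y_t)$ over distinct sets of steps are orthogonal. The squared $L^2$ distance between the two densities is therefore at most

$$\sum_{j>d}\binom Hj\Big(\frac{\bar\rho^2}{v'}\Big)^j\le\sum_{j>d}\Big(\frac{256\,e\,c^3}{v'}\Big)^j\le4^{-d}$$

for small $c$. The total variation distance for $n$ episodes is at most $n2^{-d}$, and Proposition 2 gives $n\ge2^d/3$. ∎
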